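\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{remark}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\sub}{\subseteq}
\DeclareMathOperator{\VCdim}{\mathtt{VCdim}}
\DeclareMathOperator{\List}{\mathtt{LR}}
\DeclareMathOperator{\Par}{\mathtt{par}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sk}{Sk}

\title{Locality and stability in learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

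\begin{document}

\begin{abstract}
A learning algorithm is globally stable if, on every realizable distribution, it outputs one particular accurate predictor with noticeable probability. Chase, Moran and Yehudayoff ('23) proved that this probability cannot be boosted: there are finite classes for which its best possible value is arbitrarily small. In their examples, the instability is witnessed by a shattered set.

We show that boosting is impossible even for classes that contain no small witness of any kind. For every $L$, we construct classes over arbitrarily large domains of size $N$ whose global stability parameter is less than $1/L$, although every restriction to $N^{\gamma}$ points and every subclass of $N^{\gamma}$ concepts has parameter at least $1/75$. Here $\gamma=L^{-O(L)}$. It follows that no combinatorial dimension with witnesses of bounded size characterizes the global stability parameter, or the list replicability number, of finite classes.

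The classes are explicit, and are built by recursion on the skeleta of grids at well-separated scales. Their instability follows from the local Borsuk--Ulam theorem. The stability of their small parts follows from a learning algorithm for matrices that decompose along a tree.
\end{abstract}

\maketitle

\section{Introduction}

Two runs of a learning algorithm on independent samples may return different predictors, even when both predictors are accurate. The theory of replicable learning, which began with~\cite{ILPS}, asks when this can be avoided. If the runs share no randomness, the relevant notion is \emph{global stability}~\cite{BLM}: some accurate predictor should be the output with probability at least $\rho$.

Chase, Moran and Yehudayoff~\cite{CMY} proved that global stability cannot be boosted. For every $\rho_0>0$, they found a finite class whose best stability parameter is below $\rho_0$. The obstruction in their proof is easy to exhibit. If a class shatters $d$ points, then its parameter is at most $1/d$, and this can be verified by looking at those $d$ points only. They asked whether the VC dimension also controls stability in the other direction, for finite classes. Later work found a second small obstruction, the dual VC dimension~\cite{CCMY}, and asked whether some combinatorial dimension gives a characterization~\cite{margin}. These are instances of a more basic question.

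\begin{tcolorbox}
\begin{center}
Is instability local?
\end{center}
\noindent{\em Suppose that every small part of a finite class can be learned with stability $1\%$. Does this give any lower bound on the stability with which the whole class can be learned?}
\end{tcolorbox}

Our main result is that it does not. We strengthen the impossibility theorem of~\cite{CMY} by finding arbitrarily unstable classes all of whose small parts can be learned with stability better than $1\%$. The parts may even contain polynomially many of the points, with an exponent that depends on the required instability. This rules out at once every characterization by a dimension with witnesses of bounded size, including dimensions that have not yet been proposed.

Graph coloring offers a useful comparison. A large clique forces a large chromatic number, as a large shattered set forces instability. Erd\H{o}s~\cite{Erdos} showed that the chromatic number can also be large when all small subgraphs are $3$-colorable. Our theorem is an analogue of his for concept classes.

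\section{Main definitions}

Throughout, $X$ is a finite set and $\mc H\sub\{\pm\}^X$ is a nonempty class. In particular, all concepts are total functions. The error of a predictor $f\in\{\pm\}^X$ on a distribution $\mc D$ over $X\times\{\pm\}$ is
\[\err_{\mc D}(f)=\Pr_{(x,y)\sim\mc D}[f(x)\ne y].\]
The distribution is realizable if some $h\in\mc H$ has error zero. Learning rules may be randomized and improper.

\subsection{Global stability and list replicability}

We follow~\cite{CMY}. List replicability was introduced independently in~\cite{DPVV}.

\begin{definition}
A rule $\mc A$ is $(\rho,\eps)$-globally stable for $\mc H$ if there is a sample size for which the following holds. For every realizable $\mc D$ there is a predictor $f$ with $\err_{\mc D}(f)<\eps$ and $\Pr[\mc A(S)=f]\ge\rho$, where $S$ is an i.i.d.\ sample from $\mc D$. The parameter $\rho(\mc H)$ is the supremum of those $\rho$ for which such a rule exists for every $\eps>0$.
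\end{definition}

\begin{definition}
The list replicability number $\List(\mc H)$ is the least $L$ such that for every $\eps>0$ there is a rule with the following property. For every $\delta>0$ there is a sample size such that each realizable $\mc D$ has a list of at most $L$ predictors, all of error at most $\eps$, that contains the output with probability at least $1-\delta$.
\end{definition}

We use two results of~\cite{CMY}:
\begin{equation}\label{eq:cmy}
\rho(\mc H)=\frac1{\List(\mc H)}\qquad\text{and}\qquad \List(\mc H)\ge\VCdim(\mc H).
\end{equation}

We identify a sign matrix with the class of its rows. Deleting repeated rows or columns does not change the list replicability number. A sign matrix has \emph{sign-rank} at most $r$ if its rows and columns can be assigned vectors in $\R^r$ so that the inner products are positive on the $+$ entries and negative on the $-$ entries.

\subsection{Witnesses}

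For $X'\sub X$, let $\mc H|_{X'}$ be the restriction of $\mc H$ to $X'$. The next definition is a version of the finite character property of~\cite{BHMSY}.

\begin{definition}
A parameter $\Par$ that assigns a non-negative integer to each finite class has \emph{bounded witnesses} if for every $d$ there is $w(d)$ such that the following holds. Whenever $\Par(\mc H)\ge d$, there is a set $X'$ of at most $w(d)$ points with $\Par(\mc H|_{X'})\ge d$.
\end{definition}

The VC dimension, the dual VC dimension, the Littlestone dimension and the star number all have bounded witnesses.

\section{Main results}

\subsection{Instability is not local}

Theorem~1 of~\cite{CMY} provides, for every $L$, a globally stable class with $\rho(\mc H)<1/L$. We obtain the same conclusion for classes whose small parts are uniformly stable.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ for which the following holds. For all integers $L,m\ge2$ there is a class $\mc H\sub\{\pm\}^X$ with
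\[|\mc H|\le|X|\qquad\text{and}\qquad m\le|X|\le m^{L^{cL}}\]
that has the following two properties.
\begin{enumerate}
\item We have $\rho(\mc H)<1/L$. In fact, no rule is $(\rho,\frac12)$-globally stable for $\mc H$ with $\rho>\frac1{L+1}$.
\item Every restriction of $\mc H$ to at most $m$ points, and every subclass of $\mc H$ with at most $m$ concepts, has global stability parameter at least $1/75$.
\end{enumerate}
\end{theorem}

In terms of lists, every small part of $\mc H$ can be learned to any accuracy with lists of size $75$. The class itself requires lists of size greater than $L$ even to beat a random guess. Since $m\ge|X|^{L^{-cL}}$, for fixed $L$ the small parts have polynomial size.

\subsection{Other dimensions}

The impossibility theorem of~\cite{CMY} has been sharpened several times. The list replicability number is at least about half the dual VC dimension~\cite{CCMY}. The inequality in~\eqref{eq:cmy} holds at every error below $1/2$~\cite{tight}. The largest list replicability number of an $N\times N$ sign matrix is $\Theta(\log^2N)$~\cite{Zhang}. There are also topological lower bounds, through the spherical dimension~\cite{CMW} and the $\Z_2$-index~\cite{FHV,index}.

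In the published families of finite total classes that we know of, the VC dimension grows whenever the list size does. Whether this is necessary was asked in~\cite[Section~3.4]{CMY} and~\cite{covering}. For \emph{partial} classes it is not necessary, as large-margin halfspaces show~\cite{margin}. Theorem~\ref{thm:main} treats all parameters with bounded witnesses together.

\begin{corollary}\label{cor:nodim}
Let $\Par$ have bounded witnesses. Then there are no functions $f,g$ such that every finite class satisfies
\[\Par(\mc H)\le f(\List(\mc H))\qquad\text{and}\qquad\List(\mc H)\le g(\Par(\mc H)).\]
\end{corollary}

\begin{proof}
Suppose that $f$ exists, and let $d$ be an integer larger than $f(1),\dots,f(75)$. Apply Theorem~\ref{thm:main} with $m=\max\{2,w(d)\}$. Every restriction to at most $m$ points has $\Par<d$, so $\Par(\mc H)<d$. But $\List(\mc H)>L$, and $L$ is arbitrary.
\end{proof}

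This concerns the value of the list replicability number. For infinite classes, its \emph{finiteness} is characterized by the Littlestone dimension; see~\cite{CMY}.

The size bound in the theorem also gives a rate. For fixed $m$, it says that $\log\log|X|=O(L\log L)$, which yields the following.

\begin{corollary}\label{cor:rate}
For every fixed $m\ge76$ there are classes over arbitrarily large domains of size $N$ with
\[\List(\mc H)=\Omega\Bigl(\frac{\log\log N}{\log\log\log N}\Bigr),\]
all of whose restrictions to $m$ points have list replicability number at most $75$. In particular, their VC dimension is at most $75$.
\end{corollary}

\subsection{A geometric picture}

Our domain is a fine grid in $[-3,3]^{2L}$. Each small cube of the grid gives a concept, which is positive on the vertices of that cube and negative on all faraway points. Every class of this form is unstable, by the argument used in~\cite{CCMY,margin}. The difficulty is to choose the labels at intermediate distances.

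We partition space into tiles, and give the label $+$ when the cube and the point lie well inside the same tile. It remains to handle pairs that lie near the walls of the tiles. The walls have smaller dimension, so we can recurse. We use a separate copy of the lower-dimensional construction for each ordered pair of ``sides'' of the walls, and place the copies at very different scales.

A few points cannot bridge the gap between two consecutive scales, so they fall into nested clusters. Inside each cluster, only one copy distinguishes between the subclusters. This is why the complexity does not add up along the recursion. Every small submatrix decomposes along a tree with simple cuts, and Section~\ref{sec:mech} shows that such matrices can be learned with short lists.

A related local-to-global failure, for the Urysohn width of manifolds, appears in~\cite{BB}. We do not use that construction.

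\subsection{Future directions}

We have not optimized the constant. {\em Can $75$ be replaced by $3$?}

The list replicability number is subadditive under partitions of the domain~\cite{index}, so the classes in Theorem~\ref{thm:main} must satisfy $L<75\lceil|X|/m\rceil$. {\em For fixed $L$, can $|X|$ be linear in $m$?}

Finally, one can ask about infinite domains. {\em Can a globally stable class have an arbitrarily small parameter when all of its finite restrictions have parameter at least an absolute constant?}

\section{Stability mechanism}\label{sec:mech}

This section gives a sufficient condition for a small list replicability number. Fix a sign matrix with row set $W$ and column set $X$, and let $\mc H$ be its class of rows.

\subsection{Summaries}

Let $\Sigma$ be the simplex of probability vectors on $W$. For $x\in X$ and $y\in\{\pm\}$, let $\Sigma_x^y\sub\Sigma$ consist of the vectors supported on rows that label $x$ by $y$. A \emph{summary of dimension $K$} is a continuous map $F:\Sigma\to\R^K$ such that
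\[F(\Sigma_x^+)\cap F(\Sigma_x^-)=\emptyset\qquad\text{for all }x\in X.\]
The next lemma is a form of the known passage from covers to learners; see~\cite{CMY,covering} and the face width of~\cite{Zhang}. We include the proof.

\begin{lemma}\label{lem:summary}
If there is a summary of dimension $K$, then $\List(\mc H)\le K+1$.
\end{lemma}

\begin{proof}
A compact subset of $\R^K$ has finite open covers by arbitrarily small sets in which every point lies in at most $K+1$ sets. Choose such a cover $\mc U$ of $F(\Sigma)$ so fine that, for every $x$, no member meets both $F(\Sigma_x^+)$ and $F(\Sigma_x^-)$. For $U\in\mc U$, let $f_U(x)=+$ if $U$ meets $F(\Sigma_x^+)$, and $f_U(x)=-$ otherwise.

Fix $\eps>0$ and put $\kappa=\eps/|X|$. For a realizable $\mc D$, let $\mu_{\mc D}\in\Sigma$ give each row $h$ weight proportional to $\max\{0,\kappa-\err_{\mc D}(h)\}$. The map $\Psi(\mc D)=F(\mu_{\mc D})$ is continuous in total variation.

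Suppose that $\Psi(\mc D)\in U$. If $\mc D(x,y)\ge\kappa$, then $\mu_{\mc D}\in\Sigma_x^y$, and so $f_U(x)=y$. Hence $\err_{\mc D}(f_U)\le\eps$. The predictors $f_U$ with $\Psi(\mc D)\in U$ therefore form a list of at most $K+1$ accurate predictors.

The space of realizable distributions is compact. So there is $\zeta>0$ such that $\Psi$ maps every ball of radius $\zeta$ in this space into some member of $\mc U$.

\begin{tcolorbox}
\begin{center}
List learner from a summary
\end{center}
{\bf Input:} A realizable sample $S$.
\begin{enumerate}
\item Let $\hat{\mc D}$ be the empirical distribution of $S$.
\item Choose $U\in\mc U$ that contains the image under $\Psi$ of the ball of radius $\zeta$ around $\hat{\mc D}$.
\item Output $f_U$.
\end{enumerate}
\end{tcolorbox}

For a sample size that depends only on $|X|$, $\zeta$ and $\delta$, this ball contains $\mc D$ with probability at least $1-\delta$. In that case the output is on the list.
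\end{proof}

\subsection{Trees}

The following notion is modeled on rank-width~\cite{OS}.

\begin{definition}
A \emph{decomposition of width $r$} is a tree of maximum degree at most three whose leaves are the elements of $W\sqcup X$, and which has the following property. For every edge and each of its two sides $B$, the submatrix formed by the rows outside $B$ and the columns inside $B$ has sign-rank at most $r$.
\end{definition}

A decomposition of a matrix is also a decomposition of its transpose.

\begin{proposition}\label{prop:tree}
If there is a decomposition of width $r$, then $\List(\mc H)\le6r+3$.
\end{proposition}

\begin{proof}
We construct a summary of dimension $6r+2$. View the tree as a metric space with edges of length one, and fix a topological embedding of it in $\R^2$. For $\mu\in\Sigma$, let $b(\mu)$ be the point of the tree that minimizes
\[z\mapsto\sum_{w\in W}\mu(w)\dist(z,w)^2.\]
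This function is strictly convex along every path, so the minimizer is unique. By compactness, it depends continuously on $\mu$. It lies in the subtree spanned by the support of $\mu$, because moving toward that subtree decreases the distance to every point of the support.

For each side $B$ of each edge, let $u^B_w\in\R^r$, for $w\in W\setminus B$, be the row vectors given by the sign-rank bound. Put
\[G_B(\mu)=\sum_{w\in W\setminus B}\mu(w)u_w^B.\]
Removing an internal vertex $v$ leaves at most three components, each of which is a side of an edge. Let $G_v:\Sigma\to\R^{3r}$ be the concatenation of the corresponding maps $G_B$, padded with zeros. For a leaf $v$, put $G_v=0$.

Let $V_0,V_1$ be the two color classes of the tree, and put $\lambda_v(z)=\max\{0,1-\dist(z,v)\}$. For every $z$, at most one vertex of each color has $\lambda_v(z)>0$. Define
\[F(\mu)=\Bigl(b(\mu),\ \sum_{v\in V_0}\lambda_v(b(\mu))G_v(\mu),\ \sum_{v\in V_1}\lambda_v(b(\mu))G_v(\mu)\Bigr).\]

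Suppose that $\mu\in\Sigma_x^+$ and $\mu'\in\Sigma_x^-$ satisfy $F(\mu)=F(\mu')$. Then $b(\mu)=b(\mu')$. Choose a vertex $v$ with $\lambda_v(b(\mu))>0$. We have $G_v(\mu)=G_v(\mu')$, and $v$ lies in both of the subtrees spanned by the two supports. The supports are disjoint, so $v$ is not a leaf.

Let $B$ be the component that contains $x$ after $v$ is removed. Neither support is contained in $B$. Hence the vector of the column $x$ has positive inner product with $G_B(\mu)$ and negative inner product with $G_B(\mu')$. This contradicts $G_v(\mu)=G_v(\mu')$. So $F$ is a summary, and Lemma~\ref{lem:summary} applies.
\end{proof}

\section{A relation on grid faces}

Fix integers $n,M\ge1$, and put
\[q=10nM,\qquad T=(2n+2)^2,\qquad \ell_k=q^{-k}\quad(k\in\Z).\]
Distances in $\R^n$ are measured in the maximum norm. For nonempty sets we write $d(S,S')=\diam(S\cup S')$. This function satisfies the triangle inequality.

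A \emph{face of level $k$} is a product of $n$ sets, each of the form $\{z\ell_k\}$ or $[z\ell_k,(z+1)\ell_k]$ with $z\in\Z$. Two faces are \emph{comparable} if one contains the other. A \emph{chain} is a set of pairwise comparable faces. Within a chain, dimension determines the face. The skeleton $\Sk(j,k)$ is the union of the faces of level $k$ and dimension at most $j$. Equivalently, it is the set of points with at least $n-j$ coordinates in $\ell_k\Z$. Note that $\Sk(j,k)\sub\Sk(j,k+1)$.

\subsection{Rounding}

We first round small sets to faces, so that nearby sets are rounded to comparable faces. This is a version of the classical covering of a complex by neighborhoods of its faces.

\begin{lemma}\label{lem:round}
For every $k$, one can assign a face $[S]_k$ of level $k$ to every nonempty set $S$ of diameter at most $\ell_{k+1}$ so that the following hold.
\begin{enumerate}
\item[(a)] $d(S,[S]_k)\le2\ell_k$.
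\item[(b)] If $S\sub S'$, then $[S]_k\sub[S']_k$. If $d(S,S')\le\ell_{k+1}$, then $[S]_k$ and $[S']_k$ are comparable.
\item[(c)] If $k'\le k$ and every point of $S$ is within $\ell_{k+1}$ of $\Sk(j,k')$, then $[S]_k\sub\Sk(j,k')$.
\item[(d)] If $S$ and $S'$ lie in the relative interior of the same face of level $k+1$, then $[S]_k=[S']_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
By scaling, assume $k=0$. For $p\in\R^n$, let $e(p)$ be the largest $e\in\{0,\dots,n\}$ such that at least $e$ coordinates of $p$ are within $2e/q$ of an integer. Let $\Lambda(p)$ be the set of coordinates that are within $2e(p)/q$ of an integer. By maximality, every other coordinate is at distance more than $(2e(p)+2)/q$ from $\Z$. Let $[p]$ be the face whose $i$th factor is the integer nearest to $p_i$ if $i\in\Lambda(p)$, and is the unit interval containing $p_i$ otherwise.

Suppose that $\|p-p'\|\le1/q$ and $e(p)\le e(p')$. If $i\in\Lambda(p)$, then $p_i'$ is within $(2e(p)+1)/q<1/2$ of the integer nearest to $p_i$. So $i\in\Lambda(p')$, and the $i$th factors agree. If $i\notin\Lambda(p)$, then $p_i$ and $p'_i$ lie in the same open unit interval, and the $i$th factor of $[p']$ is its closure or one of its endpoints. Thus $[p']\sub[p]$.

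The faces $[p]$ with $p\in S$ therefore form a chain. Let $[S]_0$ be the largest of them. Items (a) and (b) follow. Item (c) holds because every coordinate within $1/q$ of an integer is rounded to that integer. Item (d) holds because $[p]$ depends only on how the coordinates of $p$ compare with the multiples of $1/q$.
\end{proof}

\subsection{Properties of the relation}

Put $a_0=1$ and $a_j=T(a_{j-1}+2)+2$. Since $a_j+4\le T(a_{j-1}+4)$, we have $a_j\le5T^j$. Let $\mc K(j,k)$ be the set of faces of level $k+a_j$ that are contained in $\Sk(j,k)$. The \emph{tile} of $\phi\in\mc K(j,k)$ is $[\phi]_k$, and its \emph{shadow} is $[[\phi]_k]_{k-2}$.

Let $U$ be a subset of a finite linearly ordered set. A \emph{descent} of $U$ is a pair of consecutive elements of which the first is in $U$ and the second is not. The number of descents is subadditive under unions. It does not increase when elements are deleted or are replaced by consecutive copies.

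A \emph{hierarchy} on a finite set is a rooted binary tree whose leaves are the elements of the set. Its \emph{members} are the sets of leaves below its nodes.

\begin{proposition}\label{prop:rel}
For all $0\le j\le n$ and $k\in\Z$ there is a binary relation $R$ on $\mc K(j,k)$ with the following properties.
\begin{enumerate}
\item[(R1)] $R(\phi,\phi)$ always holds. If $R(\phi,\psi)$ holds, $\phi\sub\phi'$ and $\psi\sub\psi'$, then $R(\phi',\psi')$ holds.
\item[(R2)] If $R(\phi,\psi)$ holds, then $d(\phi,\psi)\le4\ell_k$.
\item[(R3)] For all nonempty chains $C_1,\dots,C_s\sub\mc K(j,k)$ with $1\le s\le M$, there is a hierarchy on $\{1,\dots,s\}$ as follows. Let $I$ be a member other than the root, and let $R'$ be $R$ or its transpose. Then $P=\bigcup_{i\in I}C_i$ has a linear order in which
\begin{enumerate}
\item[(i)] for every $\psi\in\bigcup_{i\notin I}C_i$, the \emph{trace} $\{\phi\in P:R'(\phi,\psi)\}$ has at most five descents, and
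\item[(ii)] for every $\theta$, the set of $\phi\in P$ whose shadow has dimension at least $\theta$ has at most two descents.
\end{enumerate}
\end{enumerate}
\end{proposition}

By (R1), comparable faces are related in both directions. Our application uses (R3) only for chains of one face, and does not use item~(ii). The stronger statement is needed for the induction.

The proof is by induction on $j$, and takes the rest of this section. For $j=0$, all faces are points, and we let $R$ be equality. Take any hierarchy, and order $P$ by the dimension of the shadow. Each trace has at most one element, so all the requirements hold. From now on, $j\ge1$.

\subsection{The construction}

Put
\[k_t=k+2+(t-1)(a_{j-1}+2)\qquad(1\le t\le T+1).\]
The faces in $\mc K(j,k)$ have level $k_{T+1}$. For $t\le T$, the faces in $\mc K(j-1,k_t)$ have level $k_{t+1}-2$. Let $R_t$ be the relation on $\mc K(j-1,k_t)$ given by induction.

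Let $Y=\Sk(j-1,k+1)$ and $\eta=\ell_{k_{T+1}}$. Call $\phi\in\mc K(j,k)$ \emph{deep} if it contains a point at distance at least $2\eta$ from $Y$. Call it \emph{shallow} if it contains a point at distance at most $2\eta$ from $Y$. Every face is deep, or shallow, or both. Both properties pass to larger faces.

A deep face has diameter at most $\eta$, so it misses $Y$. It is contained in a face of level $k+1$ and dimension $j$, whose boundary lies in $Y$. So it lies in the relative interior of that face, and Lemma~\ref{lem:round}(d) gives
\begin{equation}\label{eq:deep}
\phi\sub\phi'\text{ and }\phi\text{ is deep}\quad\Longrightarrow\quad[\phi]_k=[\phi']_k.
\end{equation}

For a shallow face $\phi$, define successively coarser faces by
\[\phi_T=[\phi]_{k_{T+1}-2},\qquad \phi_{t-1}=\bigl[[\phi_t]_{k_t}\bigr]_{k_t-2}\quad(t=T,\dots,1).\]
Each step preserves inclusion. Every point of $\phi$ is within $3\eta\le q\eta$ of $Y$, so Lemma~\ref{lem:round}(c) shows that $\phi_t\sub Y$ for $t\ge1$. Thus, for $1\le t\le T$, the face $\phi_t$ belongs to $\mc K(j-1,k_t)$, and its shadow there is $\phi_{t-1}$. For shallow $\phi,\psi$ and $1\le t\le T$, write $\phi\to_t\psi$ if $R_t(\phi_t,\psi_t)$ holds.

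\begin{claim}\label{cl:scale}
Let $1\le t\le T$, and let $Q$ be a set of shallow faces such that $\bigcup_{\phi\in Q}\phi_t$ has diameter at most $5M\ell_{k_t}$. Then $\{\phi_u:\phi\in Q\}$ is a chain for every $0\le u<t$. Consequently, $\phi\to_u\psi$ for all $\phi,\psi\in Q$ and $1\le u<t$.
\end{claim}

\begin{proof}
By Lemma~\ref{lem:round}(a), the union of the faces $[\phi_t]_{k_t}$ has diameter at most $(5M+4)\ell_{k_t}\le\ell_{k_t-1}$. By Lemma~\ref{lem:round}(b), the faces $\phi_{t-1}$ form a chain. The later steps preserve inclusion, and comparable faces are related by $R_u$.
\end{proof}

The claim and (R2) for $R_t$ give
\begin{equation}\label{eq:down}
\phi\to_t\psi\quad\Longrightarrow\quad\phi\to_u\psi\quad\text{for all }1\le u\le t.
\end{equation}
The roundings that lead from $\phi$ to $\phi_1$ have distinct levels, all at least $k+3$. Summing Lemma~\ref{lem:round}(a) over them gives $d(\phi,\phi_1)\le\ell_{k+2}$. By (R2) for $R_1$,
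\begin{equation}\label{eq:close}
\phi\to_1\psi\quad\Longrightarrow\quad d(\phi,\psi)\le6\ell_{k+2}.
\end{equation}

The \emph{grade} of $\phi\in\mc K(j,k)$ is the dimension of its tile. The \emph{type} $\tau(\phi)$ of a shallow face is twice its grade, plus one if it is also deep. Types lie in $\{0,\dots,2n+1\}$, and do not decrease when the face is enlarged. The function
\[\iota(\alpha,\beta)=T-(2n+2)\alpha-\beta\]
is a bijection from $\{0,\dots,2n+1\}^2$ to $\{1,\dots,T\}$, and is strictly decreasing in each argument.

\begin{tcolorbox}
\begin{center}
The relation $R$ on $\mc K(j,k)$
\end{center}
$R(\phi,\psi)$ holds if at least one of the following does.
\begin{enumerate}
\item[(A)] Both faces are deep, and they have the same tile.
\item[(B)] Both faces are shallow, and $\phi\to_t\psi$ for $t=\iota(\tau(\phi),\tau(\psi))$.
\end{enumerate}
\end{tcolorbox}

We check (R1). A deep face is related to itself by (A), and a shallow face by (B). Condition (A) passes to larger faces by~\eqref{eq:deep}. In (B), enlarging the faces preserves $\to_t$ and can only decrease the index, so~\eqref{eq:down} applies.

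Property (R2) follows from Lemma~\ref{lem:round}(a) in case (A), and from~\eqref{eq:down} and~\eqref{eq:close} in case (B). It remains to prove (R3).

\subsection{Clusters}

Fix chains $C_1,\dots,C_s$. For $1\le t\le T$, link two indices $i,i'$ if there are shallow faces $\phi\in C_i$ and $\psi\in C_{i'}$ with $\phi\to_t\psi$ or $\psi\to_t\phi$. The connected components are the \emph{$t$-clusters}. Let the only $0$-cluster be $\{1,\dots,s\}$, and let the $(T+1)$-clusters be the singletons. By~\eqref{eq:down}, the $(t+1)$-clusters refine the $t$-clusters. The faces of a cluster $J$ are those in $\bigcup_{i\in J}C_i$.

\begin{claim}\label{cl:cluster}
Let $J$ be a $t$-cluster, where $1\le t\le T+1$.
\begin{enumerate}
\item[(a)] The tiles of the faces of $J$ form a chain.
\item[(b)] For each $0\le u<t$, the faces $\phi_u$, where $\phi$ ranges over the shallow faces of $J$, form a chain. In particular, $\to_u$ holds between any two shallow faces of $J$ for $1\le u<t$.
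\end{enumerate}
\end{claim}

\begin{proof}
The cluster lies in a $1$-cluster. The union of each chain has diameter at most $\eta$, and there are at most $M$ chains. By~\eqref{eq:close}, the union of the faces of $J$ has diameter at most $7M\ell_{k+2}\le\ell_{k+1}$. Lemma~\ref{lem:round}(b) gives (a).

For a single chain $C_i$, the corresponding faces $\phi_u$ form a chain for every $u$. This proves (b) when $t=T+1$. When $t\le T$, the faces $\phi_t$ that come from one chain have a union of diameter at most $\ell_{k_t}$, and each link adds at most $4\ell_{k_t}$. So Claim~\ref{cl:scale} applies.
\end{proof}

We now build the hierarchy. Choose any hierarchy on the set of $1$-clusters. Next, let $J$ be a $t$-cluster, with $1\le t\le T$, that contains more than one $(t+1)$-cluster. Every chain of $J$ then contains a shallow face. By Claim~\ref{cl:cluster}(b), each $(t+1)$-cluster $J'\sub J$ gives a nonempty chain
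\[\{\phi_t:\phi\text{ is a shallow face of }J'\}\sub\mc K(j-1,k_t).\]
Apply (R3) for $R_t$ to these chains, obtaining a hierarchy on the $(t+1)$-clusters in $J$. Substituting all of these hierarchies into one another gives a hierarchy on $\{1,\dots,s\}$.

Fix a member $I$ other than the root. For some $0\le t\le T$ and some $t$-cluster $J$, it is the union of the $(t+1)$-clusters in a non-root member of the hierarchy chosen for $J$. Let $P=\bigcup_{i\in I}C_i$.

\subsection{Counting descents}

We prove (R3) for $R'=R$. The transpose of $R$ is defined by the same rules, with each $R_t$ transposed and the arguments of $\iota$ exchanged. It has the same clusters, and the proof below applies to it with the same hierarchy.

For each $\psi$ as in (R3), fix an index $i\notin I$ with $\psi\in C_i$, and call it the index of $\psi$. Write the trace of $\psi$ as $A_\psi\cup B_\psi$, according to rules (A) and (B).

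Suppose first that $t=0$. Then $I$ is a union of $1$-clusters, so $B_\psi=\emptyset$. Order $P$ by the dimension of the shadow, keeping faces with the same tile together, and putting the deep ones last within each tile. Each $A_\psi$ is an interval, and each set in (ii) is a final segment. This proves (R3) in this case.

Suppose now that $t\ge1$, and write $t=\iota(\alpha,\beta)$. By Claim~\ref{cl:cluster}(a), two faces of $J$ have the same tile exactly when they have the same grade. If $\beta$ is odd, let $E$ be the set of deep faces in $P$ of grade $(\beta-1)/2$. If $\beta$ is even, let $E=\emptyset$. Order $P$ in three consecutive parts:
\begin{itemize}
\item $P_1$ consists of the non-shallow faces outside $E$, by increasing grade;
\item $P_2$ consists of the shallow faces outside $E$, by increasing type;
\item $P_3=E$, with the non-shallow faces first. Its shallow faces all have type $\beta$.
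\end{itemize}
The shallow faces of any given type are consecutive, and so are the non-shallow faces of any given grade.

It remains to order the shallow faces within each type. Property (R3) for $R_t$ provides an order on $\{\phi_t:\phi\in P\text{ is shallow}\}$. Order the faces of type $\alpha$ according to the position of $\phi_t$ in it. Order the faces of every other type by increasing $\dim\phi_{t-1}$. Break all remaining ties arbitrarily. By (ii) for $R_t$, for every $\theta$,
\begin{equation}\label{eq:two}
\{\phi:\dim\phi_{t-1}\ge\theta\}\text{ has at most two descents within any one type.}
\end{equation}

Item (ii) for $R$ is now immediate. The tiles of $P$ form a chain, and the shadow is an inclusion-preserving function of the tile. So each set in (ii) consists of all faces of at least a certain grade. Such a set is a final segment of each of the three parts, and has at most two descents.

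For item (i), call $\psi$ \emph{special} if its index is in $J$ and it is shallow of type $\beta$. Define the \emph{key} of a shallow face $\phi\in P$ to be $(\tau(\phi),\dim\phi_{t-1})$, and compare keys lexicographically.

\begin{claim}\label{cl:trace}
If $\psi$ is special, then $A_\psi=E$ and
\[B_\psi=\{\phi:\tau(\phi)>\alpha\}\cup\{\phi:\tau(\phi)=\alpha\text{ and }\phi\to_t\psi\},\]
where $\phi$ ranges over the shallow faces in $P$. If $\psi$ is not special, then $B_\psi$ is upward closed: together with any face, it contains all shallow faces in $P$ whose key is at least as large.
\end{claim}

\begin{proof}
If $\psi$ is not shallow, then $B_\psi=\emptyset$. So assume that it is shallow.

Suppose that the index of $\psi$ is in $J$, and let $\phi\in P$ be shallow. Then $\phi\to_u\psi$ holds for $u<t$, by Claim~\ref{cl:cluster}(b). It fails for $u>t$, because $I$ is a union of $(t+1)$-clusters. If $\tau(\psi)\ne\beta$, it follows that
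\[B_\psi=\{\phi:\iota(\tau(\phi),\tau(\psi))<t\},\]
which is upward closed. If $\tau(\psi)=\beta$, we get the stated formula. In this case $\psi$ has grade $\lfloor\beta/2\rfloor$, and is deep exactly when $\beta$ is odd. So $A_\psi=E$.

Suppose that the index of $\psi$ is outside $J$. Let $\phi\in B_\psi$ and $u=\iota(\tau(\phi),\tau(\psi))$. Since $\phi\to_u\psi$ and $J$ is a $t$-cluster, \eqref{eq:down} gives $u<t$. Let $\phi'\in P$ be a shallow face whose key is at least that of $\phi$.

If $\tau(\phi')=\tau(\phi)$, then Claim~\ref{cl:cluster}(b) gives $\phi_{t-1}\sub\phi'_{t-1}$. Hence $\phi_u\sub\phi'_u$, and $\phi'\to_u\psi$ by (R1) for $R_u$.

If $\tau(\phi')>\tau(\phi)$, then $u'=\iota(\tau(\phi'),\tau(\psi))$ is smaller than $u$. The faces $\phi_u$ and $\phi'_u$ are comparable, so $d(\phi'_u,\psi_u)\le5\ell_{k_u}$. Claim~\ref{cl:scale} gives $\phi'\to_{u'}\psi$. In both cases $\phi'\in B_\psi$.
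\end{proof}

There are two cases to count.

\begin{description}
\item[Case 1: $\psi$ is special]
The trace misses $P_1$ and contains $P_3$. Within $P_2$, it misses the types below $\alpha$ and contains the types above $\alpha$. So each descent is a pair of faces of type $\alpha$ in $P_2$. On these faces, the trace is given by $R_t(\phi_t,\psi_t)$. The face $\psi_t$ belongs to the chain of a $(t+1)$-cluster in $J\setminus I$. By (i) for $R_t$, there are at most five descents.

\item[Case 2: $\psi$ is not special]
By Claim~\ref{cl:trace}, there are $\tau_0$ and $\theta$ such that $B_\psi$ consists of the shallow faces of type greater than $\tau_0$, together with those of type $\tau_0$ that satisfy $\dim\phi_{t-1}\ge\theta$. By~\eqref{eq:two}, it has at most two descents within type $\tau_0$. The only other possible descent is from the end of $P_2$ to the start of $P_3$. So $B_\psi$ has at most three descents.

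The set $A_\psi$ is either empty or consists of all deep faces in $P$ of one grade. Its non-shallow faces form an interval, and so do its shallow faces. So $A_\psi$ has at most two descents, and the trace has at most five.
\end{description}

This proves (R3), and completes the proof of Proposition~\ref{prop:rel}.\qed

\section{List numbers}

We now prove Theorem~\ref{thm:main}. Put $n=2L$, $M=m^{151}$ and $a=a_n$. Let $R$ be the relation of Proposition~\ref{prop:rel} on $\mc K(n,0)$, which is the set of all faces of level $a$.

Let $X$ be the set of vertices of level $a$ in $[-3,3]^n$. Let $W$ be the set of $n$-dimensional faces of level $a$ in the same box. Define
\[\mc H=\{h_w:w\in W\},\qquad h_w(x)=+\iff R(w,\{x\}).\]
Then $|\mc H|\le|W|\le|X|$, and
\[m\le|X|=(6q^a+1)^n\le q^{n(a+1)}.\]
Since $q=20Lm^{151}\le m^{L+156}$ and $a\le5(4L+2)^{4L}$, we get $|X|\le m^{L^{cL}}$ for an absolute constant $c$.

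\subsection{The whole class}

We use the following theorem of Chase, Chornomaz, Moran and Yehudayoff, and follow their way of applying it.

\begin{theorem}[{\cite[Theorem~A]{CCMY}}]\label{thm:lbu}
Let the $d$-dimensional sphere be covered by finitely many open sets, none of which contains two antipodal points. Then some point lies in at least $\lceil(d+3)/2\rceil$ of the sets.
\end{theorem}

Let $\Omega$ be the boundary of $[-3,3]^n$. Radial projection identifies it with the sphere of dimension $2L-1$, and preserves antipodal pairs. For $p\in\Omega$ and $x\in X$, put
\[\omega_x(p)=\prod_{i=1}^n\max\Bigl\{0,1-\frac{|p_i-x_i|}{\ell_a}\Bigr\}.\]
These weights are continuous in $p$ and sum to one. If $\omega_x(p)>0$, then $x$ is a vertex of every $w\in W$ that contains $p$. Define a distribution by
\[\mc D_p(x,+)=\tfrac12\omega_x(p),\qquad\mc D_p(x,-)=\tfrac12\omega_x(-p).\]

This distribution is realizable. Indeed, choose $w\in W$ that contains $p$. If $\omega_x(p)>0$, then $h_w(x)=+$ by (R1). If $\omega_x(-p)>0$, then $\|x-p\|>5$, and $h_w(x)=-$ by (R2). Moreover, $\mc D_{-p}$ is obtained from $\mc D_p$ by flipping all labels, so every predictor $f$ satisfies
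\begin{equation}\label{eq:flip}
\err_{\mc D_p}(f)+\err_{\mc D_{-p}}(f)=1.
\end{equation}

Suppose that $\mc A$ is $(\rho,\frac12)$-globally stable with $\rho>\frac1{L+1}$. For $f\in\{\pm\}^X$, let
\[U_f=\Bigl\{p\in\Omega:\ \err_{\mc D_p}(f)<\tfrac12\ \text{ and }\ \Pr[\mc A(S)=f]>\tfrac1{L+1}\Bigr\},\]
where $S$ is drawn from $\mc D_p$. Both quantities are continuous in $p$, so $U_f$ is open. The sets cover $\Omega$ by the assumption on $\mc A$. By~\eqref{eq:flip}, none of them contains two antipodal points. Theorem~\ref{thm:lbu} gives a point that lies in $L+1$ of them. At this point, $L+1$ disjoint events each have probability more than $\frac1{L+1}$, which is impossible. This proves the first item of Theorem~\ref{thm:main}.

\subsection{The small parts}

\begin{lemma}\label{lem:small}
Let $W'\sub W$ and $X'\sub X$ be nonempty, with $|W'|+|X'|\le M$. Then the matrix $(h_w(x))_{w\in W',x\in X'}$ and its transpose have list replicability number at most $75$.
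\end{lemma}

\begin{proof}
Apply (R3) with each element of $W'\sqcup X'$ as a chain of its own. We claim that the resulting hierarchy is a decomposition of width $12$.

Each edge separates a non-root member $I$ from its complement. Consider the rows inside $I$ and the columns outside it. By (R3), the rows can be ordered so that each column has at most five descents, and hence at most eleven sign changes. Number the rows $1,2,\dots$ in this order. Each column is then the sign pattern of a polynomial of degree at most eleven, so this submatrix has sign-rank at most $12$; this is the standard argument of~\cite{AFR}. The transpose of $R$ gives the same bound for the columns inside $I$ and the rows outside it.

Proposition~\ref{prop:tree} now gives the bound $6\cdot12+3=75$.
\end{proof}

We have $M\ge76+2^{76}$. So Lemma~\ref{lem:small} and~\eqref{eq:cmy} show that neither $\mc H$ nor its dual shatters $76$ elements. By the Sauer--Shelah lemma (see~\cite{SSBD}), a set of at most $m$ columns has at most $(m+1)^{75}\le m^{150}$ distinct rows. Likewise, a set of at most $m$ rows has at most $m^{150}$ distinct columns.

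Consider a restriction of $\mc H$ to at most $m$ points, or a subclass with at most $m$ concepts. After repetitions are deleted, it is a submatrix with at most $m+m^{150}\le M$ rows and columns in total. By Lemma~\ref{lem:small} and~\eqref{eq:cmy}, its global stability parameter is at least $1/75$. This proves the second item of Theorem~\ref{thm:main}.\qed

\end{document}
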